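# THE CONES ON WHICH THE CLOSED GRAPH THEOREM FOR CONVEX PROCESSES HOLDS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $K$ be a convex cone in a real Banach space, and suppose that $K$ is the domain of some closed convex process into a Banach space, as every closed cone is. We prove that all such processes with domain $K$ have finite norm if and only if $K$ is the sum of a closed subspace and finitely many half-lines. We deduce the necessary and sufficient condition on the range under which the Robinson–Ursescu open mapping theorem holds, relative to that range, at a given point, boundary points included. We also determine the closed cones in Banach spaces for which Farkas' lemma implies Hoffman's error bound in every description by a conic linear system. For closed cones in Fréchet spaces the closed graph theorem holds on the same class of cones, while the uniform boundedness principle holds on a larger class, which we determine as well.

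1. **Introduction.** A *convex process* from a real linear space $X$ into another such space $Y$, in the sense of Rockafellar [15], is a set-valued mapping $T$ whose graph is a convex cone containing the origin. For normed spaces $X$ and $Y$, the process is *closed* if its graph is closed, and Robinson [13] called it *normed* if

$$\|T\| := \sup\{d(0,Tx) \mid x\in\operatorname{dom}T,\ \|x\|\le 1\}$$

is finite. Here $\operatorname{dom}T:=\{x\mid Tx\ne\emptyset\}$, and $d$ is the distance from a point to a set. When $Tb$ is the solution set of a system of linear equations and inequalities with right-hand side $b$, a finite norm means that small consistent right-hand sides admit proportionally small solutions.

The first question raised in [13] is when a convex process is normed. Two sufficient conditions were given there, both concerning only the domain. One is the generalized closed graph theorem:

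(R) *A closed convex process between Banach spaces whose domain is the whole space is normed.*

The other is that the domain be a sum of finitely many half-lines. A partial converse [13, Theorem 4] produces a process of infinite norm on any cone with infinitely many extreme half-lines. That process need not be closed, however, and many important cones, such as the positive cone of $L^2[0,1]$, have no extreme half-lines at all. Thus the scope of the closed graph theorem was left undetermined.

We determine it here. Call a cone *generalized polyhedral* if it is the sum of a closed subspace and finitely many half-lines. Our main result (§3) concerns cones in a Banach space that occur as domains of closed convex processes into Banach spaces. It says that such a cone forces all these processes to be normed if and only if it is generalized polyhedral. The cone is not assumed to be closed or to have interior points, and the space need not be separable or reflexive. Hence no condition on the domain can do better than the combination of Robinson's two.

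The proof rests on a structure theorem for closed cones (§2). In §4 we treat convex multifunctions between Banach spaces, and find the weakest condition on the range that can replace the interiority hypothesis in the open mapping theorem of Robinson [14] and Ursescu [16]. In §5 we prove a dual result about error bounds. In §6 we treat closed cones in Fréchet spaces, where the closed graph and uniform boundedness principles turn out to hold on different classes.

The closest earlier work is finite-dimensional. Gale, Klee and Rockafellar [7] showed that convex functions on polytopes are upper semicontinuous, and that this property characterizes boundedly polyhedral sets among closed convex sets. Ernst [5] proved a pointwise converse in $\mathbf R^n$, including a version for lower semicontinuous functions. The finite-dimensional cases of Theorems 2 and 3 are essentially due to these authors. The sufficiency part of Theorem 2 is a short deduction from (R). What we believe to be new is the necessity in infinite dimensions, its consequences, and the classification in §6. Our main tools are James' theorem [10] and Choquet's methods of slices and caps [3].

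All spaces below are real, and *cone* means convex cone containing $0$. We write $X^*$ for the continuous dual, $K^+$ for the set of $f\in X^*$ that are nonnegative on $K$, and $B_r$ for the open ball of radius $r$ about $0$. Products carry the sum of the norms. A cone $K$ is *pointed* if $K\cap(-K)=\{0\}$. A half-line $\mathbf R_+e\subset K$, $e\neq0$, is *extreme* if $e=x+y$ with $x,y\in K$ implies $x,y\in\mathbf R_+e$. By the Minkowski–Weyl theorem, applied in a finite-dimensional quotient, a cone is generalized polyhedral if and only if it has the form

$$\{x\in M\mid f_1(x)\ge0,\dots,f_k(x)\ge 0\}, \tag{1}$$

with $M$ a closed subspace and $f_i\in X^*$; compare [2]. In particular, such a cone is closed.

2. **Evanescent sequences of functionals.** We begin with two examples of closed convex processes having closed domain and infinite norm. Both have the form $Tx=\{t\in\mathbf R\mid t\ge p(x)\}$ for $x\in K$, where $p$ is sublinear, finite and lower semicontinuous on $K$.

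For the first, let $K=\{(u,v,w)\mid u^2\le vw,\ v\ge0,\ w\ge0\}$. Put $p=|u|^3/v^2$ when $v>0$, and $p=0$ when $u=v=0$. Then $p(t,t^2,1)=1/t$ for $t>0$.

For the second, let $K$ be the positive cone of $l^2$, and put

$$h_n(x):=x_n-n(x_1+\dots+x_{n-1}),\qquad p(x):=\sup_n\ \max\{0,nh_n(x)\}.$$

At each point of $K$ only finitely many $h_n$ are positive, so $p$ is finite. Its value at the $n$th unit vector is $n$.

The device of the second example is the one we shall use in general. Call a sequence $\{h_n\}$ of continuous linear functionals *evanescent* on a cone $K$ if

(i) each $h_n$ is positive at some point of $K$, and

(ii) for each $x\in K$, we have $h_n(x)\le0$ for all but finitely many $n$.

The terms of such a sequence may be multiplied by arbitrary positive numbers. Also, a sequence evanescent on the closure $\overline K$ is evanescent on $K$.

The following lemma is a conic form of Choquet's observation that an extreme point of a compact convex set lies in arbitrarily small slices [3].

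Lemma. *Let $K$ be a closed cone in a Hausdorff locally convex space $V$, and suppose that every sum of finitely many closed subcones of $K$ is closed. If some $f\in V^*$ takes positive values on infinitely many extreme half-lines of $K$, then some sequence in $V^*$ is evanescent on $K$.*

Proof. The given half-lines meet the hyperplane $H:=\{x\mid f(x)=1\}$ in an infinite set. Give $H$ the weak topology, which is regular and Hausdorff. Two points of the set have disjoint closed neighborhoods, and one of these omits infinitely many points of the set. Keep that neighborhood, and repeat the argument in its open complement. In this way we obtain points $e_n\in H$, lying on extreme half-lines, with pairwise disjoint neighborhoods $U_n$ in $H$.

Since $f=1$ on $H$, we may shrink $U_n$ so that $U_n=H\cap W_n$, where

$$W_n:=\{x\in V\mid g(x)<0\text{ for all }g\in G_n\}$$

and $G_n$ is a finite subset of $V^*$ containing $-f$. Each point of $W_n$ is a positive multiple of a point of $U_n$, so the $W_n$ are pairwise disjoint. The cone

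$$S_n:=\sum_{g\in G_n}\{x\in K\mid g(x)\ge0\}$$

is closed and contains $K\setminus W_n$. It does not contain $e_n$. Indeed, in a representation of $e_n$ as such a sum, each term would be a nonnegative multiple of $e_n$, and would then vanish because $g(e_n)<0$.

Hence there is $h_n\in V^*$ with $h_n(e_n)>0$ and $h_n\le0$ on $S_n$. A point of $K$ at which $h_n$ is positive lies in $W_n$, so at each point of $K$ at most one $h_n$ is positive. ∎

We shall use James' theorem [10] in this form: *a nonempty bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its supremum on it.*

Theorem 1. *Let $K$ be a cone in a Banach space $X$, and let $L:=K\cap(-K)$. Suppose that either*

(a) *$K$ is closed, and no sequence in $X^*$ is evanescent on $K$; or*

(b) *$X$ is the dual of a Banach space $Z$, $K$ is weak-star closed, and no sequence in $Z$ is evanescent on $K$.*

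*Then $K$ is the sum of $L$ and finitely many half-lines.*

Proof. Let $E:=X^*$ in case (a) and $E:=Z$ in case (b), and give $X$ the topology $\sigma(X,E)$. The cone $K$ is the set on which all members of $K^+\cap E$ are nonnegative. These functionals belong to the annihilator $E_0$ of $L$ in $E$. In case (a), $E_0$ is the dual of $X/L$, and in case (b), $X/L$ is the dual of $E_0$. Thus the hypotheses pass to $K/L$, and we may assume that $K$ is pointed and different from $\{0\}$. For each nonzero $x\in K$, separating $-x$ from $K$ then gives a member of $K^+\cap E$ that is positive at $x$.

We first show that some $f\in E$ is positive on all of $K\setminus\{0\}$. Suppose not. Given $f_1,\dots,f_{n-1}\in K^+\cap E$, their sum vanishes at some nonzero $x_n\in K$, and so does each of them. Choose $f_n\in K^+\cap E$ with $\|f_n\|=1$ and $f_n(x_n)>0$, and put

$$h_n:=f_n-n\sum_{j<n}f_j. \tag{2}$$

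Then $h_n(x_n)>0$. Let $x\in K$. If every $f_j$ vanishes at $x$, so does every $h_n$. If $f_j(x)>0$ for some $j$, then $h_n(x)\le\|x\|-nf_j(x)$ for $n>j$, and this is eventually negative. Thus $\{h_n\}$ is evanescent, a contradiction.

Fix such an $f$, and let $S:=\{x\in K\mid f(x)=1\}$, so that $K=\mathbf R_+S$. We show next that every $g\in E$ attains its supremum $c$ on $S$, and in particular that $c$ is finite. Otherwise $g(x)<c\le+\infty$ for all $x\in S$. Taking real numbers $c_n<c$ with $c_n\to c$, we find that $\{g-c_nf\}$ is evanescent on $K$, again a contradiction. By the uniform boundedness principle, $S$ is bounded. It is therefore $\sigma(X,E)$-compact, by James' theorem in case (a) and by Alaoglu's theorem in case (b).

A nonzero closed subcone of $K$ is generated by a compact convex subset of $S$. The convex hull of finitely many such subsets is compact, so finite sums of closed subcones are closed. Each extreme point of $S$ generates an extreme half-line of $K$. By the Lemma, $S$ has only finitely many extreme points, and by the Krein–Milman theorem it is their convex hull. ∎

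3. **Characterization of the domains.** We can now prove the main result. The hypothesis on $K$ merely excludes the cones for which statement (a) below is vacuous. It holds for every closed cone, and for every continuous linear image of a closed cone in a Banach space.

Theorem 2. *Let $X$ be a Banach space, and let $K$ be the domain of some closed convex process $T_0$ from $X$ into a Banach space. The following statements are equivalent:*

(a) (**closed graph property**) *Every closed convex process from $X$ into a Banach space, with domain $K$, is normed.*

(b) (**uniform boundedness property**) *If $\mathcal F\subset X^*$ and $\sup_{f\in\mathcal F}f(x)<+\infty$ for each $x\in K$, then there is a constant $c$ such that $f(x)\le c\|x\|$ for all $f\in\mathcal F$ and $x\in K$.*

(c) *$K$ is generalized polyhedral.*

Proof. (c) $\Rightarrow$ (a). Write $K=L+\sum_{j=1}^k\mathbf R_+v_j$ with $L$ a closed subspace. By Carathéodory's theorem, the class of $x\in K$ in $X/L$ is a nonnegative combination of linearly independent classes of some of the $v_j$. There are only finitely many such independent sets. Hence there is a constant $c$ such that every $x\in K$ has a representation

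$$x=l+\sum_j t_jv_j,\qquad l\in L,\quad t_j\ge0,\quad \|l\|+\sum_jt_j\le c\|x\|. \tag{3}$$

If $T$ is closed and has domain $K$, its restriction $T_L$ to the Banach space $L$ is normed by (R). Since $Tx\supset Tl+\sum t_jTv_j$, we have

$$d(0,Tx)\le\|T_L\|\,\|l\|+\sum_jt_j\,d(0,Tv_j),$$

and (3) shows that $T$ is normed.

(a) $\Rightarrow$ (b). Let $p$ be the pointwise supremum of $\mathcal F\cup\{0\}$. The process

$$Tx:=T_0x\times\{t\in\mathbf R\mid t\ge p(x)\}$$

is closed and convex, and its domain is $K$. Hence $\|T\|$ is finite, and $p(x)\le\|T\|\,\|x\|$ on $K$.

(b) $\Rightarrow$ (c). No sequence $\{h_n\}$ is evanescent on $K$. For we could otherwise rescale it so that $h_n(x_n)=n$ for certain unit vectors $x_n\in K$, and it would violate (b). Consequently no sequence is evanescent on $\overline K$. Let $L:=\overline K\cap(-\overline K)$. By Theorem 1, $\overline K/L$ is a pointed, finitely generated cone. It remains to prove that $K=\overline K$.

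We first observe that

$$K\cap\ker f\ \text{ is dense in }\ \overline K\cap\ker f\qquad\text{for each } f\in K^+. \tag{4}$$

If this failed, some $g\in X^*$ would be nonpositive on $K\cap\ker f$ and positive at a point $z\in\overline K\cap\ker f$. Each $g-nf$ would be positive at $z$, and hence somewhere on $K$. At every point of $K$ these functionals would eventually be nonpositive. They would therefore be evanescent on $K$.

Choose $f\in K^+$ with $\overline K\cap\ker f=L$. By (4), the cone $K_0:=K\cap L$ is dense in $L$. It also inherits property (b), which need only be tested on sequences. Indeed, if $\{g_n\}$ is pointwise bounded above on $K_0$, then the functionals $g_n-n\|g_n\|f$ are pointwise bounded above on $K$, and they agree with the $g_n$ on $K_0$.

Let $D$ be the closure of the convex set $\{x\in K_0\mid d(0,T_0x)<1\}$. Every point of $K_0$ has a positive multiple in $D$. Hence the family of all $g\in X^*$ with $g\le1$ on $D$ is pointwise bounded above on $K_0$. There is thus an $r>0$ such that every such $g$ satisfies $g(x)\le\|x\|/r$ on $K_0$, and by density on $L$. Since $0\in D$, the separation theorem gives $L\cap B_r\subset D$.

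We now use successive approximation, as in [13]. Given $x\in L\cap B_r$, the last inclusion and homogeneity allow us to choose $x_n\in K_0$ and $y_n\in T_0x_n$, for $n=0,1,\dots$, with

$$\|y_n\|<2^{-n},\qquad \|x-x_0-\dots-x_n\|<2^{-n-1}r.$$

The series $\sum(x_n,y_n)$ converges, and its sum belongs to the closed graph of $T_0$. Thus $x\in K$, and it follows that $L\subset K$.

Finally, every face of a finitely generated cone is exposed. So each extreme half-line of $\overline K/L$ is the image of $\overline K\cap\ker f$ for some $f\in K^+$. By (4), $K/L$ contains a nonzero point of that half-line. These half-lines generate $\overline K/L$, so $K/L=\overline K/L$. Since $L\subset K$, we have $K=\overline K$. ∎

If $K$ is closed and not generalized polyhedral, we may take $T_0$ with values in the zero space, and the proof yields a closed process of infinite norm into $\mathbf R$. Its graph is a closed cone in $X\times\mathbf R$ which is mapped onto $K$ by the coordinate projection, and this mapping is not open at $0$ relative to $K$. This applies to every infinite-dimensional pointed closed cone, including the positive cones of $L^p[0,1]$ and $C[0,1]$.

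The existence of $T_0$ is needed for the implication (b) $\Rightarrow$ (c). A dense proper barrelled subspace satisfies (b) but is not closed.

4. **Openness at boundary points.** We next drop homogeneity. A *closed convex multifunction* is a set-valued mapping $F$ with closed convex graph. Let $C:=\operatorname{dom}F$. We say that $F$ is *lower semicontinuous* at $x_0\in C$ if, for every $y_0\in Fx_0$, we have $d(y_0,Fx)\to0$ as $x\to x_0$ within $C$. Equivalently, the multifunction $F^{-1}$, whose range is $C$, carries each neighborhood of each such $y_0$ onto a relative neighborhood of $x_0$ in $C$.

The Robinson–Ursescu theorem ([14], [16]) guarantees this property, for Banach spaces, when $x_0$ is an interior point of $C$. The following theorem identifies all pairs $(C,x_0)$ for which it is guaranteed.

Theorem 3. *Let $X$ be a Banach space, let $C$ be the domain of some closed convex multifunction $F_0$ from $X$ into a Banach space, and let $x_0\in C$. The following statements are equivalent:*

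(a) *Every closed convex multifunction $F$ from $X$ into a Banach space, with domain $C$, is lower semicontinuous at $x_0$.*

(b) *If $\varphi:X\to(-\infty,+\infty]$ is convex, lower semicontinuous and finite on $C$, then its restriction to $C$ is continuous at $x_0$.*

(c) *There are a generalized polyhedral cone $K$ and an $r>0$ with $(C-x_0)\cap B_r=K\cap B_r$.*

*When they hold, for each $F$ as in* (a) *and each $y_0\in Fx_0$ there is a constant $c$ such that*

$$d(y_0,Fx)\le c\|x-x_0\|\qquad\text{for all }x\in C\text{ near }x_0. \tag{5}$$

Proof. Assume $x_0=0$. Let $F$ be as in (a), let $y_0\in F0$, and translate so that $y_0=0$. Let $G$ be the intersection of the graph of $F$ with the closed unit ball, and define

$$\hat Fx:=\{(y,t)\mid t\ge0,\ (x,y)\in tG\}.$$

Since $G$ is bounded, closed and convex, $\hat F$ is a closed convex process. Every point of the graph of $F$ has a positive multiple in $G$, so $\operatorname{dom}\hat F=\mathbf R_+C$.

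Suppose that $\mathbf R_+C$ is generalized polyhedral. By Theorem 2 we can choose a finite $c>\|\hat F\|$. Each $x\in\mathbf R_+C$ then admits $(y,t)\in\hat Fx$ with $\|y\|+t\le c\|x\|$. If $\|x\|\le1/c$, then $t\le1$, so $(x,y)\in G$. Thus

$$x\in C\ \text{ and }\ d(0,Fx)\le c\|x\|\qquad\text{whenever } x\in\mathbf R_+C,\ \|x\|\le1/c. \tag{6}$$

(c) $\Rightarrow$ (a). Under (c) we have $\mathbf R_+C=K$, so (6) gives (5), and hence (a).

(a) $\Rightarrow$ (b). Applying (a) to $Fx:=F_0x\times\{t\in\mathbf R\mid t\ge\varphi(x)\}$ shows that the restriction of $\varphi$ to $C$ is upper semicontinuous at $0$.

(b) $\Rightarrow$ (c). Put $K:=\mathbf R_+C$. The gauge $\gamma$ of $\overline C$ is convex, lower semicontinuous and finite on $C$. By (b), there is $r>0$ such that $\gamma\le1/2$ on $C\cap B_r$, and hence on $\overline C\cap B_r$. In other words, $2x\in\overline C$ whenever $x\in\overline C\cap B_r$. If $x\in K\cap B_r$, then $2^{-n}x\in C$ for some $n$, and doubling $n$ times gives $x\in\overline C$. Therefore $K\cap B_r\subset\overline C$.

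Let $\mathcal F\subset X^*$ be pointwise bounded above on $K$, and let $p$ be the supremum of $\mathcal F\cup\{0\}$. By (b), $p\le1$ on $C\cap B_\delta$ for some $\delta\in(0,r)$. By lower semicontinuity the same bound holds on $\overline C\cap B_\delta$, which contains $K\cap B_\delta$. Thus $K$ has the uniform boundedness property. Since $K=\operatorname{dom}\hat F_0$, Theorem 2 shows that $K$ is generalized polyhedral. Now (6), applied to $F_0$, shows that $C$ and $K$ coincide near $0$. ∎

The point $x_0$ in (5) cannot be allowed to vary. For example, let $Fx=[-\sqrt x,+\infty)$ on $\mathbf R_+$. The point $-\sqrt x\in Fx$ is at distance $\sqrt x$ from $F0$.

Condition (c) implies that the affine hull of $C$ is closed and that $C$ has interior points relative to it. It therefore fails at every point of the positive cone of $L^p[0,1]$, $1\le p<\infty$, even at the strictly positive functions.

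Corollary 1. *For $K$ as in Theorem 2, each of the following is equivalent to $K$ being generalized polyhedral:*

(a) *Every closed convex process from a Banach space into $X$, with range $K$, carries open sets onto relatively open subsets of $K$.*

(b) *Every closed convex process from $X$ into a Banach space, with domain $K$, has a continuous selection on $K$.*

Proof. A cone of the form (1) satisfies condition (c) of Theorem 3 at each of its points, since the inactive inequalities can be discarded. So every closed convex process with this domain is lower semicontinuous throughout $K$. Passing to inverses gives (a). Statement (b) follows from Michael's theorem [12], by which a lower semicontinuous mapping from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection.

Conversely, either statement implies that $d(0,Tx)$ is bounded near $0$ in $K$ for every closed convex process $T$ with domain $K$. By homogeneity $T$ is normed, and Theorem 2 applies. ∎

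For $K=X$, statement (a) is [13, Theorem 2], and continuous selections are studied in [11].

For bounded sets, the validity of the open mapping theorem at all points depends on the ambient space. We use the following theorem of Fonf [6]: *if the unit ball of every finite-dimensional subspace of an infinite-dimensional Banach space is a polytope, then that space contains a subspace isomorphic to $c_0$.*

Corollary 2. *A Banach space contains an infinite-dimensional bounded closed convex set satisfying the conditions of Theorem 3 at each of its points if and only if it has a subspace isomorphic to $c_0$. In any other Banach space, the nonempty bounded closed convex sets with this property are exactly the convex hulls of finite sets.*

Proof. Near each of its points, the closed unit ball of $c_0$ is defined by finitely many of the inequalities $|x_n|\le1$. So it satisfies (c) everywhere, as does any polytope.

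Conversely, let $C$ be bounded, closed and convex, and satisfy (c) everywhere. If $C$ is finite-dimensional, it is compact and locally polyhedral, so it has finitely many extreme points and is a polytope. Otherwise, translate $C$ so that $0$ is interior to it relative to its closed affine hull $M$. Then $C\cap(-C)$ is the unit ball of an equivalent norm on $M$. Its finite-dimensional sections are compact and locally polyhedral, and hence are polytopes. Fonf's theorem applies to $M$. ∎

5. **Farkas' lemma and error bounds.** Part (b) of Theorem 1 leads to a dual result. Let $X$ and $Y$ be Banach spaces, let $A:X\to Y$ be continuous and linear, and let $Q\subset Y$ be a closed cone. We call the pair $(A,Q)$ a *description* of the solution cone

$$N=\{x\mid Ax\in Q\}.$$

Two properties of a description are basic in optimization. The first is the conclusion of Farkas' lemma,

$$N^+=A^*(Q^+), \tag{7}$$

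which asserts the existence of Lagrange multipliers. The second is Hoffman's error bound [8]: for some constant $c$,

$$d(x,N)\le c\,d(Ax,Q)\qquad\text{for all }x\in X. \tag{8}$$

The Hahn–Banach theorem shows that (8) implies (7). When $Q=\{0\}$, the converse is a form of Banach's closed range theorem. Bauschke, Borwein and Tseng [1] showed by a finite-dimensional example that the converse fails in general. We now find the solution cones for which it always holds.

Theorem 4. *For a closed cone $N$ in a Banach space $X$, the following statements are equivalent:*

(a) *Every description of $N$ that satisfies* (7) *also satisfies* (8).

(b) *If $S\subset X$ is nonempty and each $f\in N^+$ is bounded below on $S$, then $\sup_{x\in S}d(x,N)<+\infty$.*

(c) *$N$ is generalized polyhedral.*

Proof. (c) $\Rightarrow$ (a). Write $N$ in the form (1). Farkas' lemma for finitely many inequalities, applied on $M$, gives $N^+=M^\perp+\sum\mathbf R_+f_i$. So $N^+$ is generalized polyhedral. Under (7), it is the domain of the closed convex process

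$$Tf:=\{u\in Q^+\mid A^*u=f\},$$

which is therefore normed by Theorem 2. For $u\in Tf$ and $q\in Q$ we have $-f(x)\le u(q-Ax)$. Hence $-f(x)\le\|T\|\,\|f\|\,d(Ax,Q)$. Now (8) follows from the formula

$$d(x,N)=\sup\{-f(x)\mid f\in N^+,\ \|f\|\le1\}.$$

(a) $\Rightarrow$ (b). Let $Y:=X\times\mathbf R$ and $Ax:=(x,0)$. Let $Q$ be the closed cone generated by $N\times\{0\}$ and $S\times\{1\}$. For each $f\in N^+$, the functional

$$u(x,t):=f(x)-t\inf_S f$$

belongs to $Q^+$ and satisfies $A^*u=f$. Thus $Ax\in Q$ implies that $f(x)\ge0$ for all $f\in N^+$, that is, $x\in N$. It follows that $(A,Q)$ is a description of $N$ satisfying (7). Since $d(Ax,Q)\le1$ for $x\in S$, the bound (8) gives (b).

(b) $\Rightarrow$ (c). Suppose that a sequence $\{x_n\}\subset X$ is evanescent on the weak-star closed cone $N^+$. By (i), $-x_n\notin N$, so we may rescale to obtain $d(-x_n,N)=n$. By (ii), each $f\in N^+$ is bounded below on the set $\{-x_n\}$. This contradicts (b).

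By Theorem 1(b), therefore, $N^+$ is the sum of a subspace $W$ and finitely many half-lines $\mathbf R_+f_i$. Then $N$ has the form (1), with $M$ the common kernel of the members of $W$. ∎

For finitely many inequalities together with an operator equation having closed range, the bound (8) is due to Ioffe [9]. Theorem 4 places no such restriction on the description. Property (b) was studied by Durea and Stamate [4], who observed that it holds when $N^+$ is finitely generated and that it can fail otherwise.

6. **Cones in Fréchet spaces.** Finally, let $X$ be a Fréchet space, that is, a complete metrizable locally convex space. We say that a closed cone $K\subset X$ has the *uniform boundedness property* if every family in $X^*$ that is pointwise bounded above on $K$ is bounded above on $K$ by one continuous seminorm. It has the *closed graph property* if every closed convex process $T$ from $X$ into a Fréchet space, with domain $K$, is lower semicontinuous at $0$. This means that $Tx$ meets any given neighborhood of $0$ for all $x\in K$ sufficiently near $0$. Ursescu's theorem [16] shows that closed subspaces have this property.

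Call a finite or infinite sequence $\{v_j\}$ *locally finite* if each continuous seminorm vanishes at all but finitely many of its terms. The series $\sum t_jv_j$ then converges for every choice of scalars. The unit vectors of $\mathbf R^{\mathbf N}$ form such a sequence. In a Banach space, only finitely many terms can be nonzero.

Theorem 5. *Let $K$ be a closed cone in a Fréchet space $X$, and let $L:=K\cap(-K)$.*

(a) *$K$ has the uniform boundedness property if and only if*

$$K/L=\Big\{\sum_j t_jv_j\ \Big|\ t_j\ge0\Big\} \tag{9}$$

*for some locally finite sequence $\{v_j\}$ in $X/L$.*

(b) *$K$ has the closed graph property if and only if it is generalized polyhedral.*

Proof. *Sufficiency in* (a). Let $\mathcal F$ be pointwise bounded above on $K$. By the Banach–Steinhaus theorem there is a continuous seminorm $s$ with $|f|\le s$ on $L$ for all $f\in\mathcal F$. Extend each restriction $f|_L$ to a functional $\tilde f$ with $|\tilde f|\le s$ on $X$. It suffices to treat the family $\{f-\tilde f\}$, which vanishes on $L$. We may therefore assume $L=\{0\}$.

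Let $J$ be the set of $j$ for which $c_j:=\sup_{f\in\mathcal F}f(v_j)$ is positive. Suppose that $J$ is infinite. By local finiteness we can choose $j_1<j_2<\cdots$ in $J$ and $f_k\in\mathcal F$ such that $f_k(v_{j_k})>0$ and $f_k(v_j)=0$ for $j\ge j_{k+1}$. Choose $t_k\ge0$ successively so that $f_k(\sum_{i\le k}t_iv_{j_i})\ge k$. The point $x:=\sum_it_iv_{j_i}$ of $K$ then satisfies $f_k(x)\ge k$ for every $k$, a contradiction. So $J$ is finite.

Since $K$ is closed and pointed, for $j\in J$ there is $g_j\in K^+$ with $g_j(v_j)=1$. If $x=\sum t_jv_j$ with all $t_j\ge0$, then $t_j\le g_j(x)$ for $j\in J$. Hence $f(x)\le\sum_{j\in J}c_j|g_j(x)|$ for every $f\in\mathcal F$.

*Necessity in* (a). No sequence $\{h_n\}$ is evanescent on $K$. For, using metrizability and rescaling, we could arrange that $h_n(x_n)=1$ for points $x_n\in K$ tending to $0$, contrary to uniform boundedness. Passing to $X/L$, we may assume that $K$ is pointed. Let $s_1\le s_2\le\cdots$ be seminorms defining the topology.

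For each $m$ there is $f_m\in K^+$ such that every $g\in K^+$ with $|g|\le s_m$ vanishes on $K\cap\ker f_m$. Otherwise the construction (2), with $s_m$ in place of the norm, would produce an evanescent sequence. Replacing $f_m$ by $f_1+\dots+f_m$, we may assume that these functionals increase on $K$. At each nonzero $x\in K$ some member of $K^+$ is positive, and hence so is some $f_m$.

We claim that for every continuous seminorm $s$ there is an $m$ such that

$$s\le mf_m\quad\text{on }K. \tag{10}$$

If not, choose $x_m\in K$ with $s(x_m)>mf_m(x_m)$, and $g_m\in X^*$ with $|g_m|\le s$ and $g_m(x_m)=s(x_m)$. Then $\{g_m-mf_m\}$ is evanescent, which proves the claim.

With $s$ and $m$ as in (10), consider the Banach space obtained by factoring and completing $X$ with respect to $s+|f_m|$. The closure of the image of $K$ in this space is pointed, by (10). An evanescent sequence on it would give one on $K$. By Theorem 1 it is therefore finite-dimensional. Thus every bounded sequence in $K$ has a subsequence that is Cauchy for $s$. A diagonal argument shows that bounded closed subsets of $K$ are compact.

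Suppose that $x_n^1,\dots,x_n^k\in K$ and that $x_n^1+\dots+x_n^k$ converges. Each $f_m$ is then bounded on each sequence $\{x^i_n\}_n$. By (10) these sequences are bounded, so they converge along a common subsequence. Hence finite sums of closed subcones of $K$ are closed.

By the Lemma, each $f_m$ takes positive values on only finitely many extreme half-lines. By (10), the distinct extreme half-lines of $K$ are therefore generated by a locally finite sequence $\{v_j\}$. Let $P\subset K$ be the right side of (9). This cone is closed. Indeed, along a convergent sequence in $P$ each coefficient $t_j$ remains bounded, because some $f_m$ is positive at $v_j$. The coefficients all converge along a subsequence, and $t\mapsto\sum t_jv_j$ is continuous on $\mathbf R^{\mathbf N}$.

To show that $P=K$ we use a cap in the sense of Choquet. Given $x\in K$, choose $a_m>0$ so that $\psi:=\sum a_mf_m$ satisfies $\psi(x)\le1$. The convex set $\{z\in K\mid\psi(z)\le1\}$ is closed and, by (10), bounded; so it is compact. A nonzero extreme point $e$ of this set has $\psi(e)=1$. If $e=y+z$ with $y,z\in K\setminus\{0\}$, then $e$ is a proper convex combination of $y/\psi(y)$ and $z/\psi(z)$, so $y,z\in\mathbf R_+e$. Thus $e\in P$. The Krein–Milman theorem now gives $x\in P$.

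*Sufficiency in* (b). As in (3), we can write $x=l+\sum t_jv_j$, with $l$ in a closed subspace of $K$ and finitely many $v_j$, in such a way that $l\to0$ and $t_j\to0$ as $x\to0$ in $K$. The conclusion follows from Ursescu's theorem on that subspace and the inclusion $Tx\supset Tl+\sum t_jTv_j$.

*Necessity in* (b). As in Theorem 2, the closed graph property implies the uniform boundedness property. By the proof of (a), formula (9) holds with the $v_j$ generating the distinct extreme half-lines of $K/L$. Suppose that there are infinitely many. We shall construct a closed version of the example in [13, Theorem 4].

Let $\Gamma$ be obtained from $K/L$ by deleting all points $tv_j$ with $t>1$, and let $\{s_m\}$ define the topology of $X/L$. Let $Y$ be the Fréchet space of functions $\mu:\Gamma\to\mathbf R$ for which all the norms

$$\|\mu\|_m:=\sum_{z\in\Gamma}|\mu(z)|\,(1+s_m(z))$$

are finite. The operator $A\mu:=\sum\mu(z)z$ is continuous from $Y$ to $X/L$. It maps the nonnegative functions onto $K/L$, because $K/L$ is closed and each of its points is a positive multiple of a point of $\Gamma$. Hence

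$$Tx:=\{\mu\in Y\mid\mu\ge0,\ A\mu=x+L\}$$

is a closed convex process with domain $K$.

Suppose that $\mu\ge0$ and $A\mu=v_j$. By extremality, every $z$ with $\mu(z)>0$ has the form $tv_j$ with $0\le t\le1$. Thus $\|\mu\|_1\ge\sum\mu(z)\ge1$. On the other hand $v_j\to0$, so the $v_j$ have representatives $x_j\in K$ with $x_j\to0$. Therefore $T$ is not lower semicontinuous at $0$. This contradiction shows that there are only finitely many $v_j$. ∎

The two properties, which coincide in Banach spaces, are thus distinct in Fréchet spaces. The cone of nonnegative sequences in $\mathbf R^{\mathbf N}$ has the uniform boundedness property but not the closed graph property. The same is true of the cone of functions $u\in C^\infty[0,1]$ with $u^{(n)}(0)\ge0$ for all $n\ge0$. By Borel's theorem on Taylor series, its quotient by the subspace of functions flat at $0$ is the cone of nonnegative sequences.
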